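# Quantile Surface Sampling: Near-Optimal Reliability Evaluation With Stochastic Simulation Models From Regular Deterministic Methods

Claude

*Autonomous unpublished manuscript*

The variance-optimal importance sampling densities for a stochastic simulation model depend on its unknown conditional failure probability. We avoid this function by running a method designed for deterministic models on randomly chosen conditional quantile surfaces. The method must be *regular*: accurate on those surfaces, unlikely to overestimate badly, and diffuse in its queries. If it needs $T$ queries, our estimator of the failure probability $p$ attains an explicit error $e_N$, up to a chosen tolerance, with $NT^2$ replications times logarithmic factors. Conversely, every adaptive procedure with $N$ replications errs by at least $e_N/8-p/(4\sqrt N)$, with probability at least 1/3, on the model or on a small perturbation of it. We construct a regular method, with $T$ polynomial in the input dimension, when the input density is log-concave, the conditional quantiles are concave, and crude bounds on the output scale are known. In a Gaussian example, the estimator needs fewer replications, by a power of $1/p$, than the variance-optimal single-replication importance sampler that knows the conditional failure probability exactly.

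KEY WORDS: Lower bound; Monte Carlo; Rare event; Stochastic simulation; Subset simulation.

## 1. INTRODUCTION

Many engineering simulators contain randomness that their users cannot steer. A wind turbine simulator, for instance, lets the analyst set the mean wind speed but generates the turbulence from millions of internal random variables. Only the input can then be used to make a rare failure occur more often.

Choe, Byon, and Chen (2015) formulated this problem. They pointed out that importance sampling (IS) for deterministic models does not carry over, and they derived the stochastic importance sampling (SIS) densities that minimize variance. These densities involve the unknown conditional failure probability, so they must be approximated through a metamodel. Two questions remain. How many replications does the problem require when every adaptive design and estimator is allowed? And can that number be reached without knowing the conditional failure probability?

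This study answers the first question with a lower bound valid for every model. It nearly attains that bound whenever the model's conditional quantile surfaces admit a regular deterministic method. The results are as follows.

- **A lower bound (Theorem 1).** An explicit quantity $e_N$ bounds the local minimax error of all procedures with $N$ replications, up to a constant factor and a term of order $p/\sqrt N$.
- **A reduction (Theorem 2).** Any regular deterministic method with $T$ queries yields a stochastic method with error $e_N$, plus a tolerance. The budget is inflated only by $T^2$ and logarithms. Beyond regularity, nothing is assumed about the model's smoothness, tails, or noise dimension.
- **Regular methods (Theorems 3 and 4).** Subset simulation is regular when its chains mix and its thresholds are well spaced. For log-concave inputs and concave quantile surfaces, given crude bounds on the output scale, we construct a regular method with no mixing assumption. Its cost is polynomial in the dimension.

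The gain over SIS can be a power of $1/p$. In a linear Gaussian model where the noise carries half of the output variance, the required budget has order $p^{-1/2+o(1)}$, and our method attains it. The single-replication SIS estimator, given the exact conditional failure probability, fails at every exponent below $7/12$.

Section 2 discusses earlier work, and Section 3 develops the bound and the reduction. Sections 4 and 5 give comparisons and examples. Section 6 constructs regular methods, and Section 7 concludes. All proofs appear in the supplementary materials at the end.

## 2. BACKGROUND AND LITERATURE REVIEW

The input $X$ has a known density $f$ on $\mathcal X\subset\mathbb R^d$, and $f(A)$ denotes $P(X\in A)$. A replication at a chosen input $x$ returns a real output $Y$, using fresh noise. Write
$$S(x,y)=P(Y>y\mid X=x),\qquad s(x)=S(x,l),\qquad p=E[s(X)],$$
where $l$ is the resistance level. We measure cost in replications only. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

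The SIS2 method of Choe, Byon, and Chen (2015) runs one replication at each input drawn from $q\propto f\sqrt s$. Their SIS1 method allows several replications per input. Later work refines the density or the allocation (Cao and Choe 2019; Ko and Byon 2022).

The closest optimality result is that of Chen and Choe (2019). Their two-stage procedures approach the SIS2 variance for a fixed model as $N\to\infty$. They need either a correct parametric model or smoothness, and in the latter case their bound on the relative excess variance decays like $N^{-2/(d+6)}$, up to logarithms. Our bounds are nonasymptotic and compare against all procedures. Pires et al. (2024) review emulator-based alternatives and note that variance reduction for stochastic simulators has been largely confined to SIS.

Several of our ingredients are known.

- Representing the noise by one latent quantile level is standard in stochastic emulation (Zhu and Sudret 2023).
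- Spending more replications near a decision boundary comes from nested simulation (Broadie, Du, and Moallemi 2011; Giles and Haji-Ali 2019). Elfverson et al. (2022) combine a similar refinement with subset simulation, under almost sure bounds on discretization error.
- Random truncation with reweighting is Russian roulette (see Rhee and Glynn 2015). Randomizing a threshold to avoid near ties is a device used by Saks and Zhou (1999).
- Chatterjee and Diaconis (2018) and Bai et al. (2021) show that variance can overstate the sample size that IS needs.

To our knowledge, the reduction and its near-optimality are new.

## 3. METHODOLOGY

### 3.1 Quantile Surfaces and a Lower Bound

For $0<u<1$, define the *quantile surface* $g_u(x)=\inf\{y:S(x,y)\le u\}$. By right continuity,
$$g_u(x)>y\iff S(x,y)>u.\tag{1}$$
A replication at $x$ therefore has the law of $g_U(x)$, where $U$ is uniform on $(0,1)$. Each $g_u$ is a deterministic model, with failure probability
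$$V(u)=P(g_u(X)>l)=P(s(X)>u).$$
The function $V$ is nonincreasing, and $p=\int_0^1V(u)\,du$. For an integer $N\ge2$, let
$$b_N=\int_0^{1/N}V(u)\,du,\qquad \sigma_N^2=\int_0^1V(\max\{u,1/N\})^2\,du,\qquad e_N=b_N+\frac{\sigma_N}{\sqrt N}.$$
The first term of $e_N$ is the part of $p$ due to noise levels too rare to appear in $N$ replications. The second reflects sampling error over the remaining levels.

**Theorem 1.** For every stochastic model and every $N\ge2$, there is a density $w$ on $(0,1)$, with $1/2\le w\le3/2$, having the following property. Let a second model return $g_{U'}(x)$, where $U'\sim w$. Then any randomized adaptive procedure using at most $N$ replications has, on at least one of the two models, absolute error at least
$$\frac{e_N}{8}-\frac{p}{4\sqrt N}$$
with probability at least $1/3$.

The two models have the same family of quantile surfaces. The bound therefore holds within any class defined by the shape of these surfaces, and it holds even if the surfaces are known. When $e_N\ge4p/\sqrt N$, the bound is at least $e_N/16$. Otherwise $e_N$ is already a relative error below $4/\sqrt N$.

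### 3.2 Regular Deterministic Methods

A *deterministic method* is a randomized algorithm for a deterministic model $g$. It makes adaptive queries $(x,y)$, receives the answers $\mathbb I(g(x)>y)$, and returns $W\in[0,1]$.

Write $P_u$ and $E_u$ for its law and expectation when $g=g_u$. Let $\mu_u(\mathcal E)$ be the expected number of its queries in a set $\mathcal E$, and let $F_u=\{(x,y):S(x,y)>u\}$.

**Definition 1.** Let $T\ge1$ and $0<\nu\le1/2$. The method is *$(T,\nu)$-regular* for the stochastic model if the following hold.

- **(R1)** $\int_0^1|E_u[W]-V(u)|\,du\le\nu$.
- **(R2)** $P_u(W>2V(u)+\nu)\le\nu^3$ for every $u$.
- **(R3)** There are probability measures $\lambda_1,\dots,\lambda_J$ on queries such that, for every $u$ and every measurable $\mathcal E$,
$$\mu_u(\mathcal E)\le\nu+\frac TJ\sum_{j=1}^J\min\Big\{1,\frac{\lambda_j(\mathcal E)}{\lambda_j(F_u)+\nu}\Big\}.$$

These conditions concern only noise-free runs. Condition (R3) limits the expected number of queries to $T+\nu$. Typically $\lambda_j$ draws $x$ from $f$ and fixes a threshold $y_j$. Then (R3) lets the method inflate $f$ about as much as the zero-variance IS density for that threshold does.

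### 3.3 Quantile Surface Sampling

By (1), replications at $x$ can answer a query to $g_u$, but doing so is expensive when $S(x,y)$ is close to $u$. A model may have arbitrarily many such near ties at a particular level. The next lemma shows that no model has many at most levels. Put $\Lambda=\log_2(1+1/\nu)$ and
$$\mathcal E_{u,\gamma}=\{(x,y):|S(x,y)-u|<2\gamma u\}.$$

**Lemma 1.** For every model, every probability measure $\lambda$ on queries, and $0<\gamma\le1/4$,
$$\int_0^1\min\Big\{1,\frac{\lambda(\mathcal E_{u,\gamma})}{\lambda(F_u)+\nu}\Big\}\frac{du}{u}\le6\gamma\Lambda.$$

Resolving a tie of relative width $\gamma$ costs order $\gamma^{-2}$, while the lemma bounds its frequency by order $\gamma$. Resolving every tie would thus be too expensive. We resolve such ties with probability of order $\gamma$ and reweight, which keeps both cost and variance under control. Set
$$M=\lceil2T/\nu\rceil,\quad \kappa=\lceil\log_2(T\Lambda/\nu)\rceil,\quad L=\log\frac{M^2(\kappa+1)}{\nu^3},\quad \Gamma=(3\kappa+10)T\Lambda.$$

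*Test for a query $(x,y)$ at level $u$.* In round $k=0,1,\dots$, let $\gamma_k=2^{-k-2}$ and run $m_k=\lceil3L/(u\gamma_k^2)\rceil$ new replications at $x$. Let $\hat S$ be the fraction of outputs above $y$. Answer yes if $\hat S>(1+\gamma_k)u$, and no if $\hat S<(1-\gamma_k)u$. Otherwise go to the next round.

We call the following procedure quantile surface sampling (QSS).

*Step 1.* Draw $U$ uniformly from $(0,1)$. If $U\le1/N$, set $Z=0$ and skip Steps 2–4.

*Step 2.* Independently draw $K^*\in\{0,\dots,\kappa\}$ with $P(K^*\ge k)=2^{-k}$ for $k\le\kappa$.

*Step 3.* Run the deterministic method, answering its queries by the test at level $U$. If it requests more than $M$ queries, make it return $W=0$. If a test is undecided after round $K^*$, set $Z=0$ and skip Step 4.

*Step 4.* Set $Z=2^KW$, where $K$ is the largest round used ($K=0$ if there was no query).

*Step 5.* Average $n=\lceil64\Gamma N\rceil$ independent copies of $Z$. If they would need more than $400nL\Gamma(1+\log N)$ replications, stop and take the average to be zero.

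*Step 6.* Return the median $\hat P_{\rm QSS}$ of independent repetitions of Step 5. Their number is the smallest odd integer that is at least $8\log(1/\alpha)$.

**Theorem 2.** Let $N\ge2$ and $0<\alpha\le1/2$, and suppose the deterministic method is $(T,\nu)$-regular for the model.

(a) QSS uses at most $C\,NT^2\log^6(NT/\nu)\log(1/\alpha)$ replications.

(b) With probability at least $1-\alpha$, $\ |\hat P_{\rm QSS}-p|\le e_N+7\nu$.

For the second model in Theorem 1, (R2) and (R3) continue to hold, and the integral in (R1) grows by at most the factor $3/2$. The two theorems thus concern essentially the same class of models.

### 3.4 Implementation Guidelines

QSS uses $T$ and $\nu$ but not the measures $\lambda_j$. Since $\sigma_N\ge p-b_N$, we have $e_N\ge p/\sqrt N$. A crude lower bound on $p$ therefore suffices to choose a negligible $\nu$.

To interpret the budget, note that
$$\frac{b_N}{p}=E\Big[\min\Big\{1,\frac1{Ns(X)}\Big\}\,\Big|\,Y>l\Big].$$
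For $2\le N'\le N$, monotonicity gives $\sigma_N^2\le V(1/N)b_{N'}+V(1/N')p\le Nb_{N'}^2+N'p^2$. Hence
$$b_N\le e_N\le2b_{N'}+p\sqrt{N'/N}.\tag{2}$$
The relative error is small precisely when $N$ is large compared with $1/s(X)$ at a typical *failing* input. Apart from the cost $T$ of the deterministic method, the rarity of that input enters only through logarithms.

## 4. BENCHMARK METHODS

With exact knowledge of $s$ and $N$ replications, SIS2 has variance $\{(E\sqrt{s(X)})^2-p^2\}/N$. By Equation (11) of Choe, Byon, and Chen (2015) and the Cauchy–Schwarz inequality, SIS1 has variance at least $(E\sqrt{s(X)(1-s(X))})^2/N$.

Let $X'$ be an independent copy of $X$. We have $b_N=E\min\{s(X),1/N\}$ and $\sigma_N^2\le\int V^2=E\min\{s(X),s(X')\}$. Bounding each minimum by the geometric mean gives
$$e_N\le\frac{2E\sqrt{s(X)}}{\sqrt N}\le2\,{\rm sd}(\hat P_{\rm SIS2})+\frac{2p}{\sqrt N}.$$
Thus, apart from the term $2p/\sqrt N$, $e_N$ is never more than twice the ideal SIS2 standard error. It can be far smaller, as we show next.

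## 5. ANALYTICAL EXAMPLES

Fix $0<\tau<1$. Let $X\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,1)$ be independent, and let
$$Y=\sqrt{1-\tau}\,a^\top X+\sqrt\tau\,\epsilon,$$
where $a$ is an unknown unit vector.

**Proposition 1.** In this model, let $l\to\infty$ and $N=\lceil p^{-\beta}\rceil$, with $\beta>0$ fixed.

(a) If $\beta>\tau$, then $e_N/p\to0$. If $\beta<\tau$, then $b_N/p\to1$.

(b) If $\beta<2\tau/(1+\tau)$, the relative standard errors of SIS1 and SIS2 with exact $s$ tend to infinity.

(c) If $\beta<\tau/2+\tau/(1+\tau)$, then $\hat P_{\rm SIS2}/p\to0$ in probability, even with exact $s$.

Both SIS exponents exceed $\tau$. For $\beta>\tau$, Theorem 4 below shows that QSS has vanishing relative error with $p^{-\beta}\,{\rm poly}(d,l)$ replications. By Theorem 1, no exponent below $\tau$ suffices for both this model and its perturbation.

Our second example shows that (R3) cannot be replaced by a bound on the number of queries. Let $m$ be a power of two, let $X$ be uniform on $[0,2]$, and let $l=1/2$. Divide $(1,2]$ into equal cells numbered $0,\dots,m-1$. For integers $0\le i<m^2$, $0\le z<m$, and $b\in\{0,1\}$, define
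$$g(x)=-\mathbb I\big(x>(im+z)/m^3\big)\ \text{ on }[0,1],\qquad g(x)=b\,\mathbb I(x\in\text{cell }z)\ \text{ on }(1,2].$$
Bisection on $[0,1]$ reveals $z$. So $3\log_2m+1$ queries determine the failure probability $b/(2m)$ exactly.

Now draw $i$ uniformly in each replication. The quantile surfaces belong to the same family, and $e_N\le2p/\sqrt N$. Compare the model $(z,b)=(0,0)$ with the model having $b=1$ and a uniformly chosen $z$, using the same draws of $i$. Along a run on the first model, each output would differ with probability at most $1/m$. Distinguishing $p=0$ from $p=1/(2m)$ therefore requires order $m$ replications, rather than a power of $\log m$.

## 6. IMPLEMENTATION WITH SUBSET SIMULATION

### 6.1 Models With Mixing Chains

Fix thresholds $y_1<\dots<y_J=l$. For a deterministic model $g$, put $A_0=\mathcal X$ and $A_j=\{x:g(x)>y_j\}$. Let $v_j=f(A_j)$ and $r_j=v_{j+1}/v_j$, with $0/0=0$. Let $\pi_j$ be $f$ conditioned on $A_j$.

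We use a one-chain version of subset simulation (Au and Beck 2001; Gobet and Liu 2015), with a chain length $n_s$ and a parameter $0<r\le1/2$. Start with $W_0=1$ and $x_0\sim f$. Stage $j=0,\dots,J-1$ proceeds as follows.

*Step 1.* Generate $n_s$ successive states, beginning with $x_j$, of a Markov chain for $\pi_j$. At stage 0, use independent draws from $f$.

*Step 2.* Query each state at threshold $y_{j+1}$. Let $R_j$ be the fraction in $A_{j+1}$, and set $W_{j+1}=W_jR_j$.

*Step 3.* If $R_j<r/2$ or $W_{j+1}<\nu/8$, stop and return zero. Otherwise choose $x_{j+1}$ uniformly among the states in $A_{j+1}$.

If no stage stops, return $W=W_J$.

The usual chain proposes a move from an $f$-reversible kernel and accepts it if it lies in $A_j$. We say a chain has *gap at least $\omega$* if its operator has norm at most $1-\omega$ on the mean-zero functions in $L^2(\pi_j)$.

**Theorem 3.** Use these chains, and suppose that the following hold for known $r$ and $\omega\in(0,1]$.

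- **(S1)** For every $g_u$ and every $1\le j<J$ with $v_j\ge\nu/16$, the chain has gap at least $\omega$.
- **(S2)** $\int_{\mathcal U}V(u)\,du\le\nu/2$, where $\mathcal U$ is the set of $u$ for which $V(u)\ge\nu/4$ and $\min_jr_j<r$.

Then, for a suitable $n_s$, subset simulation is $(T,\nu)$-regular with
$$T\le C\,\frac{J^3}{r^2\omega}\log\frac{J}{\nu r\omega}.$$

No convexity is involved here. Condition (S2) only asks that the thresholds be well spaced at the levels $u$ that contribute to $p$.

### 6.2 Models With Concave Quantile Surfaces

**Theorem 4.** Suppose $f$ is log-concave and every $g_u$ is concave on $\mathcal X=\{f>0\}$. Let $0<\nu\le1/2$, and suppose that numbers $0<\delta<B$ are known with
$$P(Y\le l-B)+P(l-\delta<Y\le l)\le\nu/2.\tag{3}$$

(a) There is a $(T,\nu)$-regular method, depending only on $f,l,B,\delta,\nu$, with $T$ bounded by a universal polynomial in $d$, $\log(1/\nu)$, and $\log(B/\delta)$.

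(b) Consequently, QSS has error at most $e_N+7\nu$ with probability at least $1-\alpha$, using at most
$$N\cdot{\rm poly}\big(d,\log N,\log(1/\nu),\log(B/\delta)\big)\cdot\log(1/\alpha)$$
replications.

The method needs no metamodel and no known failing input. If the marginal density of $Y$ is at most $c_1$ and $E|Y-l|\le c_2$, then (3) holds with $\delta=\nu/(4c_1)$ and $B=4c_2/\nu$.

The concavity assumption covers two familiar families.

- $Y=g(x,\epsilon)$, with $g$ jointly concave and $\epsilon$ log-concave of any dimension. Here $S$ is log-concave by Prékopa (1973), so each $F_u$ is convex.
- $Y=\mu(x)+\sigma(x)\epsilon$, with $\mu$ concave, $\sigma$ positive and affine, and $\epsilon$ of any law, including the extreme value laws.

The construction follows the tradition of randomized volume computation (Dyer, Frieze, and Kannan 1991). Its chain is a bounded-step variant of the In-and-Out sampler of Kook, Vempala, and Zhang (2024). We analyze it directly because the usual guarantees for volume algorithms do not supply (R1)–(R3).

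## 7. SUMMARY

When the quantile surfaces admit a regular deterministic method, the attainable error for a stochastic model is $e_N$. This holds up to constants, the terms $p/\sqrt N$ and $\nu$, and a budget factor of $T^2$ times logarithms. Under the assumptions of Theorem 4, not knowing the model costs only a factor polynomial in the dimension and in logarithmic quantities.

These are complexity results. The polynomial overhead is large, and we make no claim that QSS improves on SIS at ordinary budgets. QSS also has a downward bias of about $b_N$, for which we provide no data-based bound. Reducing the overhead and obtaining upper confidence limits under tail assumptions are natural next steps.

## SUPPLEMENTARY MATERIALS

### S.1 Proof of Theorem 1

We use Le Cam's two-point method. Let $\tilde V(u)=V(\max\{u,1/N\})$, so that $\tilde V\le V$ and $\tilde V\le\sqrt N\sigma_N$. Define
$$h(u)=\frac12\Big\{\mathbb I(u\le1/N)+\frac{\tilde V(u)}{\sqrt N\sigma_N}\Big\},$$
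omitting the second term if $\sigma_N=0$. Then $0\le h\le1$, $\int h^2\le1/N$, and $\int hV\ge e_N/2$.

Put $\bar h=\int h\le N^{-1/2}$ and $w=1-(h-\bar h)/2$. This is a density with values in $[1/2,3/2]$. Its distribution function is an increasing bijection of $(0,1)$, so the second model has the same quantile surfaces, relabeled. Its failure probability $p'=\int wV$ satisfies
$$p-p'=\frac12\Big(\int hV-\bar hp\Big)\ge\frac{e_N}4-\frac p{2\sqrt N}.$$
We may assume that the right side is positive.

Realize the $i$th replication, at the input $x_i$ chosen by the procedure, as $g_{U_i}(x_i)$. In both models the estimate is then the same function of $U_1,\dots,U_N$ and of the procedure's own randomness. Since $\int(w-1)^2\le1/(4N)$, the chi-square divergence between the two laws of $(U_1,\dots,U_N)$ is at most $e^{1/4}-1$. Their total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$.

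An estimate cannot be at distance less than $(p-p')/2$ from both $p$ and $p'$. Hence the two error probabilities sum to at least $2/3$. ∎

### S.2 Proof of Lemma 1

For $u>0$, let $\Phi(u)=\lambda(S>u)+\nu$. This function is nonincreasing, with values in $[\nu,1+\nu]$. Since $e^{-3\gamma}\le1-2\gamma$ and $1+2\gamma\le e^{3\gamma}$,
$$\frac{\lambda(\mathcal E_{u,\gamma})}{\Phi(u)}\le\frac{\Phi(ue^{-3\gamma})}{\Phi(ue^{3\gamma})}-1.$$
For $z\ge1$, we have $\min\{1,z-1\}\le\log_2z$. With $\psi(t)=\log_2\Phi(e^t)$, the integral in the lemma is therefore at most
$$\int_{-\infty}^{\infty}\{\psi(t-3\gamma)-\psi(t+3\gamma)\}\,dt=6\gamma\{\psi(-\infty)-\psi(\infty)\}\le6\gamma\Lambda.\qquad∎$$

### S.3 Proof of Theorem 2

Part (a) follows from the cap in Step 5, because $\kappa$, $\Lambda$, and $L$ are all $O(\log(NT/\nu))$.

For (b), first note that truncating the method at $M$ queries preserves (R2) and (R3). It changes $E_u[W]$ by at most $(T+\nu)/M\le\nu$. We work with the truncated method and condition on $U=u>1/N$.

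*Test errors.* Say that round $k$ *malfunctions* if it gives a wrong answer, or if it is undecided at a query outside $\mathcal E_{u,\gamma_k}$. Write $\gamma=\gamma_k$ and $S=S(x,y)$.

If $S\le u$, a malfunction requires $\hat S\ge S+\gamma u$. If $u<S\le(1+2\gamma)u$, it requires $\hat S\le S-\gamma u$. In both cases the binomial Chernoff bounds give probability at most $\exp(-m_ku\gamma^2/3)\le e^{-L}$. For larger $S$, a malfunction requires $\hat S\le(1+\gamma)u$, and the same bound follows by monotonicity in $S$.

*Coupling.* Define the *full run* by replacing $K^*$ with $\kappa$. Let $K$ be its largest round, with $K=\kappa+1$ if it ends in an undecided test. The actual run is an initial part of the full run, $K^*$ is independent of the full run, and
$$Z=2^KW\,\mathbb I(K\le K^*).$$
The full run has a malfunction with probability at most $M(\kappa+1)e^{-L}=\nu^3/M$.

Also run the method on $g_u$ with exact answers and the same internal randomness. Without a malfunction, the full run makes an initial segment of the exact run's queries. It also returns the same $W$ if $K\le\kappa$.

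*Frequency of long tests.* Let $H_0$ be the number of queries in the full run, and let $H_{k+1}$ be the number left undecided by round $k$. The coupling, (R3), and Lemma 1 give $E[H_0\mid u]\le2T$ and
$$E[H_{k+1}\mid u]\le\mu_u(\mathcal E_{u,\gamma_k})+\nu^3\le2\nu+a_k(u),\qquad\int_0^1a_k(u)\frac{du}u\le\frac32\,2^{-k}T\Lambda,\tag{4}$$
where $a_k(u)\ge0$ is the second term in (R3) for $\mathcal E=\mathcal E_{u,\gamma_k}$.

Define $G(u)=2T+\sum_{k=1}^\kappa2^kE[H_k\mid u]$. Since $2^\kappa\le2T\Lambda/\nu$, (4) yields
$$G\le10T\Lambda+G_1,\qquad G_1\ge0,\qquad\int_0^1G_1(u)\frac{du}u\le3\kappa T\Lambda.$$
For $u\ge1/N$, monotonicity gives $uV(u)^2\le\sigma_N^2$. Consequently
$$\int_{1/N}^1G\le\Gamma,\qquad\int_{1/N}^1V^2G\le\Gamma\sigma_N^2,\qquad\int_{1/N}^1G(u)\frac{du}u\le\Gamma(1+\log N).\tag{5}$$

*Bias.* We have $E[Z\mid u]=E[W\,\mathbb I(K\le\kappa)\mid u]$. This differs from the mean of the truncated exact run by at most $\nu^3+E[H_{\kappa+1}\mid u]$. By (4) and $2^\kappa\ge T\Lambda/\nu$, that difference integrates to at most $4\nu$. Adding the truncation error and (R1) gives
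$$|E[Z]-(p-b_N)|\le6\nu.\tag{6}$$

*Variance.* For $k\ge1$, the event $K\ge k$ implies $H_k\ge1$. Hence $E[2^K\,\mathbb I(K\le\kappa)\mid u]\le G(u)$. By (R2) and the coupling,
$$E[Z^2\mid u]=E[2^KW^2\,\mathbb I(K\le\kappa)\mid u]\le(2V(u)+\nu)^2G(u)+2^\kappa\cdot2\nu^3.$$
Using (5),
$$E[Z^2]\le8\Gamma\sigma_N^2+2\Gamma\nu^2+4T\Lambda\nu^2\le8\Gamma(\sigma_N+\nu)^2.$$
By Chebyshev's inequality, the uncapped average in Step 5 is within $(\sigma_N+\nu)/\sqrt N$ of $E[Z]$ with probability at least $7/8$.

*Cost.* Round $k$ costs $m_k\le49L4^k/u$ replications and is executed at most $H_k\,\mathbb I(K^*\ge k)$ times. The conditional expected cost of $Z$ is thus at most $49LG(u)/u$. By (5) and Markov's inequality, the cap in Step 5 is exceeded with probability at most $1/8$.

Together with (6), these bounds show that Step 5 has error at most $e_N+7\nu$ with probability at least $3/4$. Hoeffding's inequality for the median completes the proof. ∎

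### S.4 Proof of Theorem 3

We use Hoeffding's inequality for Markov chains (Miasojedow 2014). For a stationary chain with gap at least $\omega$, the average of a $[0,1]$-valued function over $n_s$ states deviates from its mean by more than $t$ with probability at most $2e^{-\omega n_st^2}$.

Call the chain at stage $j\ge1$ *good* if it has two properties:

- It is $\pi_j$-reversible with gap at least $\omega$.
- One step started from $\pi_j$ queries only threshold $y_j$. The expected number of those queries with input in any set $\mathcal E$ is at most $\min\{e^4,f(\mathcal E)/v_j\}$.

For $0<\zeta<1$, take $n_s=\lceil64J^2\log(3/\zeta)/(\omega r^2)\rceil$. Call stage $j$ *accurate* if $|R_j-r_j|\le r/(8J)$, and call a run *sound* if all its executed stages are accurate. Let $\mathcal G_j$ be the event that stages $0,\dots,j-1$ are accurate and do not stop.

**Lemma 2.** Fix $g$, and suppose the chain at stage $j$ is good whenever $1\le j<J$ and $v_j\ge\nu/16$.

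(a) If $P(\mathcal G_j)>0$, then $v_j\ge\nu/16$ and $P(\mathcal G_j,\ x_j\in\cdot\,)\le\frac43\pi_j$.

(b) The run is sound with probability at least $1-J\zeta$. On a sound run, $W\le\frac43v_J$.

(c) Count queries up to the end of the first inaccurate stage, or of the run if there is none. The expected number in a set $\mathcal E$ is at most
$$Cn_s\sum_{j=1}^J\min\Big\{1,\frac{f(\mathcal E_j)}{v_j+\nu}\Big\},\qquad\mathcal E_j=\{x:(x,y_j)\in\mathcal E\}.$$

(d) If $v_J\ge\nu/4$ and $\min_jr_j\ge r$, then a sound run does not stop, and $v_J-J\zeta\le E[W\,\mathbb I(\text{sound})]\le v_J$.

For a run cut off before stage $j$, the conclusions about its stages and about $x_j$ require only the chains before stage $j$.

*Proof.* On $\mathcal G_j$, each $i<j$ has $R_i\ge r/2$, so $|r_i/R_i-1|\le1/(4J)$. Therefore
$$3/4\le v_j/W_j\le4/3.\tag{7}$$
Since $W_j\ge\nu/8$, this gives $v_j\ge\nu/16$. We next show by induction that
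$$E[W_j\,\mathbb I(\mathcal G_j,\ x_j\in\mathcal E)]\le f(\mathcal E\cap A_j).\tag{8}$$
The case $j=0$ is immediate. Let $X_1,\dots,X_{n_s}$ be the states at stage $j$. Averaging over the choice of $x_{j+1}$ bounds the left side at $j+1$ by
$$E\Big[W_j\,\mathbb I(\mathcal G_j)\,\frac1{n_s}\sum_i\mathbb I(X_i\in\mathcal E\cap A_{j+1})\Big].$$
By the induction hypothesis and the invariance of $\pi_j$, this is at most $f(\mathcal E\cap A_{j+1})$. Now (7) and (8) give (a).

By (a), any nonnegative quantity determined by stage $j$ has expectation on $\mathcal G_j$ at most $4/3$ times its stationary expectation. In particular, stage $j$ is the first inaccurate stage with probability at most $\frac83\exp\{-\omega n_sr^2/(64J^2)\}\le\zeta$. With (7), this proves (b).

Likewise, the expected number of stage $j$ queries in $\mathcal E$, on $\mathcal G_j$, is at most
$$\tfrac43n_s\big[\min\{e^4,f(\mathcal E_j)/v_j\}+\min\{1,f(\mathcal E_{j+1})/v_j\}\big],$$
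where the first term is absent for $j=0$. When $P(\mathcal G_j)>0$, we have $v_{j+1}+\nu\le v_j+\nu\le17v_j$. This proves (c).

Under the conditions of (d), accurate stages have $R_j\ge r/2$. As in (7), they then have $W_{j+1}\ge\frac34v_{j+1}>\nu/8$, so they do not stop. Consider the variant that stops only when $R_j=0$. For it, the induction (8) holds with equality and without $\mathcal G_j$, so its output has mean $v_J$. That output lies in $[0,1]$ and equals $W$ on sound runs. This proves (d). ∎

We now prove Theorem 3. The chains in (S1) are good, since each step makes one query, whose input has law at most $f/v_j$ under a stationary start.

Take $\zeta=(\nu r\omega/J)^C$, with $C$ large enough that $J\zeta\le\nu^3$ and $2J^2n_s\zeta\le\nu$. Lemma 2(b) gives (R2). A run makes at most $2Jn_s$ queries, so unsound runs contribute at most $\nu$ to any expected count. Lemma 2(c) then gives (R3) with $T=CJn_s$ and with $\lambda_j$ the law of $(X,y_j)$.

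If Lemma 2(d) applies to $g_u$, then $|E_u[W]-V(u)|\le J\zeta$. Otherwise $V(u)<\nu/4$ or $u\in\mathcal U$, and Lemma 2(b) gives $|E_u[W]-V(u)|\le V(u)+J\zeta$. The integral in (R1) is thus at most $\nu/4+\nu/2+J\zeta\le\nu$. ∎

### S.5 Proof of Theorem 4

Part (b) follows from (a) and Theorem 2. For (a), we use the following published facts. Here $\pi$ is a log-concave density on $\mathbb R^d$ that is *isotropic*, meaning that it has mean zero and identity covariance.

- **(F1)** For convex $A,A'$ and $0<\theta<1$, $f((1-\theta)A+\theta A')\ge f(A)^{1-\theta}f(A')^\theta$. Marginals of log-concave densities are log-concave (Prékopa 1973).
- **(F2)** $\sup\pi\le e^d\pi(0)$ (Fradelizi 1997).
- **(F3)** Every marginal of $\pi$ along a unit vector has density at most 1, and puts mass at most $e^{1-t}$ outside $[-t,t]$ (Lovász and Vempala 2007).
- **(F4)** For every measurable partition $S_1,S_2,S_3$, we have $\pi(S_3)\ge c\,d^{-1/2}\,{\rm dist}(S_1,S_2)\,\pi(S_1)\pi(S_2)$ (Kannan, Lovász, and Simonovits 1995; Lovász and Vempala 2007).
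- **(F5)** The standard deviation of a nonnegative log-concave variable is at most its mean (Barlow and Proschan 1975).
- **(F6)** A reversible chain with a positive semidefinite operator and conductance $\varphi$ has gap at least $\varphi^2/8$ (Lawler and Sokal 1988).

*Thresholds.* Set $r=1/2$ and $\theta=1/\log_2(4/\nu)$. Let $J$ be the least integer with $B(1-\theta)^{J-2}\le\delta$, so $J=O(\log(4/\nu)\log(eB/\delta))$. Put
$$y_j=l-B(1-\theta)^{j-1}\quad(1\le j<J),\qquad y_J=l.$$

We verify (S2). Suppose $v_J=V(u)\ge\nu/4$. For $1\le j\le J-2$, we have $y_{j+1}=(1-\theta)y_j+\theta l$. Concavity gives $A_{j+1}\supset(1-\theta)A_j+\theta A_J$, and (F1) gives $r_j\ge(\nu/4)^\theta=1/2$.

If $r_0<1/2$, then $V(u)\le P(g_u(X)\le l-B)$. If $r_{J-1}<1/2$, then $V(u)\le P(l-\delta<g_u(X)\le l)$. Integrating over $u$ and using (3) proves (S2).

*The chain.* Write $A=A_j$, assume $f(A)>0$, and let $\Sigma$ be the covariance of $\pi=\pi_j$. Given a positive definite matrix $\hat\Sigma$, define the ellipsoid
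$$D=\{x:x^\top\hat\Sigma^{-1}x\le(2d)^{-2}\}.$$
From $x$, draw $z$ uniformly from $x+D$. Then draw points from $f$ conditioned on $z+D$, querying each, until one lies in $A$. That point is the next state.

**Lemma 3.** If $\Sigma/50\preceq\hat\Sigma\preceq3\Sigma$, this chain is good with $\omega=c\,d^{-5}$.

*Proof.* The construction is affine equivariant, so assume $\pi$ is isotropic. The semiaxes of $D$ then lie strictly between $1/(15d)$ and $1/d$. The chain is a two-block Gibbs sampler for the density proportional to $\pi(x)\,\mathbb I(z-x\in D)$. It is therefore $\pi$-reversible and positive semidefinite.

Under a stationary start, $z$ has density $f(A\cap(z+D))/\{f(A)\,{\rm vol}(D)\}$. Given $z$, the expected number of queries in $\mathcal E$ is $f(\mathcal E\cap(z+D))/f(A\cap(z+D))$. Integrating over $z\in A+D$ bounds the expected number by
$$f(\mathcal E\cap(A+2D))/f(A).$$

By (F5), every half-space containing $A$ has its boundary at distance at least 1 from the origin. So $A$ contains the open unit ball, and $A+2D\subset tA$ for $t=1+2/d$. For $x\in A$, log-concavity and (F2) give
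$$f(tx)\le f(x)\{f(x)/f(0)\}^{t-1}\le e^2f(x).$$
Hence $f(tA)\le t^de^2f(A)\le e^4f(A)$, which proves the query bound.

It remains to bound the gap. If $|x-x'|\le\Delta:=1/(15d^2)$, then $x-x'\in D/d$. The sets $x+D$ and $x'+D$ then share a translate of $(1-1/(2d))D$, which is at least half of their volume. So the transition laws $P(x,\cdot)$ and $P(x',\cdot)$ are within $1/2$ in total variation.

For $\mathcal E\subset A$ with $\pi(\mathcal E)\le1/2$, let
$$S_1=\{x\in\mathcal E:P(x,\mathcal E^c)<1/4\},\qquad S_2=\{x\in A\setminus\mathcal E:P(x,\mathcal E)<1/4\},$$
and let $S_3$ be the remainder. Then ${\rm dist}(S_1,S_2)\ge\Delta$. By reversibility, the stationary flow out of $\mathcal E$ is at least $\pi(S_3)/8$.

If $\pi(S_1)\le\pi(\mathcal E)/2$ or $\pi(S_2)\le\pi(\mathcal E^c)/2$, then $\pi(S_3)\ge\pi(\mathcal E)/2$. Otherwise (F4) gives $\pi(S_3)\ge c\,d^{-5/2}\pi(\mathcal E)$. The conductance is thus at least $c\,d^{-5/2}$, and (F6) completes the proof. ∎

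*Learning the matrices.* Take $n_s$ as in Section S.4 with this $\omega$. Put $t=2+\log(d^2/\zeta)$ and $n_p=\lceil Cd^2t^5\rceil$.

For $j=1,\dots,J-1$ in turn, run stages $0,\dots,j-1$ independently $2n_p$ times, using the matrices already found. If any run stops, return zero. Otherwise let $\xi_1,\dots,\xi_{2n_p}$ be the resulting points $x_j$, and set
$$\hat\Sigma_j=\frac1{2n_p}\sum_{i=1}^{n_p}(\xi_{2i}-\xi_{2i-1})(\xi_{2i}-\xi_{2i-1})^\top.$$
Return zero if this matrix is singular. After all matrices are found, make one new complete run and return its output.

A *breakdown* is an inaccurate stage in any run, or a matrix that violates the condition of Lemma 3. Suppose none has occurred before the runs for $\hat\Sigma_j$. We claim that, with probability at most $\zeta$, all of these runs satisfy $\mathcal G_j$ and $\hat\Sigma_j$ violates the condition.

If $P(\mathcal G_j)<2/3$, the probability is at most $(2/3)^{2n_p}\le\zeta$. Otherwise, given that all runs satisfy $\mathcal G_j$, the points are iid with a law $\pi'\le2\pi_j$, by Lemma 2(a). Use coordinates in which $\pi_j$ is isotropic. The covariance of $\pi'$ is at most $2I$. It is at least $I/48$, because by (F3) each marginal has density at most 2.

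By (F3), each entry of a summand in $\hat\Sigma_j$ has $L^t$ norm at most $Ct^2$. The Marcinkiewicz–Zygmund inequality, whose constant is $O(\sqrt t)$, bounds the $L^t$ error of each entry of $\hat\Sigma_j$ by $Ct^{5/2}/\sqrt{n_p}$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ all entries are within $1/(1200d)$ of their means, provided the constant in $n_p$ is large enough. Then $I/50\preceq\hat\Sigma_j\preceq3I$, which proves the claim.

*Regularity.* There are at most $2Jn_p$ runs. By the claim and Lemma 2(b), a breakdown has probability at most $\zeta'=3J^2n_p\zeta$. By Lemma 2(c), the queries made up to the first breakdown satisfy (R3) without its additive $\nu$, with $T=CJ^2n_pn_s$.

Cap the method at $M_0=\lceil8T/\nu\rceil$ queries, returning zero if the cap would be exceeded. The probability that this happens without a breakdown is at most $\nu/8$. Since $n_p$ and $n_s$ are polynomial in $d$, $J$, and $\log(1/\zeta)$, the choice $\zeta=(\nu/(dJ))^C$ with $C$ large gives
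$$\zeta'\le\min\{\nu^3,\ \nu/16,\ \nu/M_0\}.$$
Queries after a breakdown contribute at most $M_0\zeta'\le\nu$, which proves (R3). Lemma 2(b) proves (R2).

If the conditions of Lemma 2(d) hold for $g_u$, no run stops without a breakdown, so $|E_u[W]-V(u)|\le\nu/8+2\zeta'$. For the other $u$, the error is at most $V(u)+\zeta'$. By (S2), the integral in (R1) is at most $\nu/4+\nu/2+\nu/8+2\zeta'\le\nu$.

Finally, $T=O(d^7J^4\log^6(dJ/\nu))$. ∎

### S.6 Proof of Proposition 1

Let $\xi=a^\top X$ and $\rho=\sqrt{1-\tau}$. Since $Y$ is standard normal, $\log(1/p)\sim l^2/2$. Given $Y>l$, the pair $(\xi,\epsilon)/l$ converges in probability to $(\rho,\sqrt\tau)$.

(a) Let $z_u$ be the upper $u$-quantile of the standard normal law. Then $b_N=P(Y>l,\ \epsilon>z_{1/N})$ and $z_{1/N}\sim\sqrt\beta\,l$. Thus $b_N/p$ tends to 0 if $\beta>\tau$, and to 1 if $\beta<\tau$. In the first case, apply (2) with $N'=\lceil p^{-\beta'}\rceil$ and $\tau<\beta'<\beta$.

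(b) At $\xi=tl$, the density of $\xi$ is $p^{t^2+o(1)}$, and $s=p^{(1-\rho t)_+^2/\tau+o(1)}$, uniformly for bounded $t$. The function $t^2+(1-\rho t)_+^2/(2\tau)$ has minimum $1/(1+\tau)$ at $t=\rho/(1+\tau)$, where $s\to0$. By Laplace's method, both $E\sqrt s$ and $E\sqrt{s(1-s)}$ equal $p^{1/(1+\tau)+o(1)}$. The variance formulas in Section 4 give the claim.

(c) Fix a small $\eta>0$, and let $\mathcal I=\{x:|a^\top x/l-\rho|\le\eta\}$. Inputs outside $\mathcal I$ contribute a nonnegative amount to $\hat P_{\rm SIS2}$, with mean $P(Y>l,\ X\notin\mathcal I)=o(p)$. The expected number of failures observed at inputs in $\mathcal I$ is
$$N\,\frac{E[s(X)^{3/2}\,\mathbb I(X\in\mathcal I)]}{E\sqrt{s(X)}}\le p^{-\beta+\tau/2+\tau/(1+\tau)-O(\eta)+o(1)}.$$
This tends to zero for small $\eta$. Markov's inequality, applied to both parts, completes the proof. ∎
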